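\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\mL}{m_{\mathrm{LOCC}}}
\newcommand{\mS}{m_{\mathrm{SEP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Approaching the Super-Multiplicative Bound by Local Measurements:
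Polylogarithmic Loss for Two Parties and Worst-Case Power $6/7$ for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noncommutative minimum is the optimal weighted error of a binary quantum test. Its recently proved super-multiplicativity gives a lower bound $\mu$, computed from the individual systems, on the error of every collective test between two product states. We determine, up to logarithmic factors in the worst case, how closely two or three parties can approach this bound by local operations and classical communication (LOCC). For two parties, arbitrary finite-dimensional product states, and arbitrary priors, LOCC achieves error $O(\mu\log^{13}(2/\mu))$ with an absolute constant. A two-qutrit example shows that one logarithm is necessary and that any bounded number of rounds loses a power. For three parties, LOCC achieves error $O(\mu^{6/7}\log^{20}(2/\mu))$, and the power $6/7$ is optimal: we construct product states of three qutrits with collective error $m\to0$ on which every LOCC protocol has error $\Omega(m^{6/7})$. The protocols rest on an instrument that compresses a system to a classical label and one qubit. As an application, two parties that share the copies of a state equally always attain the quantum Chernoff exponent by LOCC, whereas three parties need not. For every noncommuting faithful pair, the exponent is missed once the number of parties exceeds an explicit constant depending on the pair.
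\end{abstract}

\tableofcontents

\section{Introduction}

The smallest weighted error of a test between positive semidefinite operators $A$ and $B$ is their noncommutative minimum~\cite{Hel,Hol},
\begin{equation}
m(A,B)\coloneqq\min_{0\le T\le I}\{\Tr[A(I-T)]+\Tr[BT]\}
=\frac{\Tr A+\Tr B-\|A-B\|_1}{2}.
\label{eq:m}
\end{equation}
Suppose that $A=A_1\otimes\cdots\otimes A_k$ and $B=B_1\otimes\cdots\otimes B_k$, where all factors have trace at most one. This covers product states with arbitrary priors. Nuradha, Bhalerao, Hirche, Wilde, and Xu proved that $m$ is super-multiplicative, which yields the bound~\cite[Theorem~3.6 and Corollary~3.11]{NBHWX}
\begin{equation}
m(A,B)\ge\mu\coloneqq\sup\Big\{\prod_{i=1}^km(A_i,\gamma_iB_i):\gamma_i>0,\ \prod_{i=1}^k\gamma_i=1\Big\}.
\label{eq:mu}
\end{equation}
This inequality limits entangled measurements in terms of tests on the separate systems. However, $\mu$ is not the error of any local strategy. It refers to the optimal tests at all thresholds $\gamma_i$, and these tests are in general incompatible. The threshold that a party needs depends on the evidence held by the other parties, and they disturb their systems when they extract that evidence.

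It is therefore natural to ask whether~\eqref{eq:mu} can be upgraded to a comparison with an actual local strategy. Let $\mL(A,B)$ be the optimal error when party $i$ holds the $i$-th factor and the parties use LOCC. For pure states, $\mL=m$~\cite{WSHV,VSPM}. For mixed states that are not products, data hiding allows $m=0$ while $\mL$ is close to its maximum~\cite{DLT}. For mixed product states, the standard estimate measures each factor in a basis that preserves the fidelity and applies the Fuchs--van de Graaf inequality~\cite{FvdG}. It gives
\begin{equation}
m\le\mL\le\sqrt{2m}.
\label{eq:sqrt}
\end{equation}
We find the correct power in this comparison for two and for three parties.

\subsection{Contributions}

All systems are finite dimensional, and $C$ denotes an absolute constant.

First, we construct an instrument that compresses one system to a classical label and a single qubit (Lemma~\ref{lem:compress}). Above a cutoff $\eps$, it increases the errors $m(A,tB)$ by a factor $O(\log^6(1/\eps))$, for all thresholds $t$ at once.

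Second, we prove that all product operators as above with $\mu>0$ satisfy
\begin{align}
\mu\le m\le\mL&\le C\,\mu\,\log^{13}(2/\mu)&&\text{if }k=2,\label{eq:intro2}\\
\mu\le m\le\mL&\le C\,\mu^{6/7}\log^{20}(2/\mu)&&\text{if }k=3\label{eq:intro3}
\end{align}
(Theorems~\ref{thm:two} and~\ref{thm:three}). Thus, on two systems, there are no states for which~\eqref{eq:mu} can be improved by more than a polylogarithmic factor, even if only LOCC tests are allowed.

Third, we prove lower bounds for explicit product states of qutrits with $m\to0$. For three parties, $\mL=\Omega(m^{6/7})$, so the power in~\eqref{eq:intro3} is optimal (Theorem~\ref{thm:lower3}). For two parties, $\mL=\Omega(m\log(1/m))$, and protocols with $r$ rounds have error $\Omega(m^{1-1/(6r+12)})$ (Theorem~\ref{thm:lower2}). We do not determine the optimal powers of the logarithms.

Finally, we divide the copies of a state equally among a fixed number $k$ of parties. Let $\xi_k$ be the LOCC error exponent per copy and $\xi$ the quantum Chernoff exponent. Then $\xi_2=\xi$ and $\xi_3\ge\frac67\xi$ for every pair of states, while $\xi_3<\xi$ for an explicit qutrit pair (Corollary~\ref{cor:chernoff}). For every noncommuting faithful pair, $\xi_k<\xi$ whenever $k$ exceeds an explicit constant depending on the pair (Theorem~\ref{thm:gap}).

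\subsection{Further Comparisons with Prior Work}

For unrestricted measurements, tightness of~\eqref{eq:mu} up to logarithms can also be extracted from the harmonic-mean comparison of Cheng and Liu~\cite{CL}. That comparison does not provide a local measurement.

When each party holds one copy, Hayashi showed that one-way adaptivity does not improve the Chernoff exponent~\cite{Hay}. Calsamiglia et al.~\cite{CVMB} gave numerical evidence that two-way LOCC also misses $\xi$ for mixed qubits, using a positive-partial-transpose (PPT) relaxation. Theorem~\ref{thm:gap} applies to a much larger class of protocols, since each party may act collectively on a constant fraction of all copies. The exponents in~\cite{MW,CWY} concern a different setting, in which every copy is itself shared between the parties. Strict gaps between LOCC and global minimum-error discrimination are known for particular small ensembles; see~\cite{CH} and its references. Our question is how large the gap can become for product states.

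Several ingredients have precedents. Ballester, Wehner, and Winter showed that one stored qubit allows the choice between two binary measurements to be postponed~\cite{BWW}. Lemma~\ref{lem:compress} is an approximate statement of this kind for all thresholds. The elementary step of our protocols is a state separation in the sense of Chefles and Barnett~\cite{CB}. Its repeated use resembles the many-round protocols for the AND function in information complexity, where separately concave potentials are also used for converses~\cite{MI,BGPW}. Our lower bounds stop a protocol at a prescribed boundary. This idea is due to Bennett et al.~\cite{Ben}, and we use the interpolation of Kleinmann, Kampermann, and Bru\ss~\cite{KKB}; see also~\cite{CLMO}.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and states the results that we use. Section~\ref{sec:main} contains the protocols and the examples that show their optimality. Section~\ref{sec:apps} treats Chernoff exponents and separable measurements, and Section~\ref{sec:conclusion} lists open questions. The appendices prove Lemmas~\ref{lem:compress} and~\ref{lem:stop}.

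\section{Background}
\label{sec:background}

\subsection{Definitions and Notation}

An instrument is a finite family of completely positive maps whose sum preserves the trace. In one \emph{round} of an LOCC protocol, one party applies an instrument to its system and broadcasts the outcome. The party and the instrument may depend on earlier outcomes. After finitely many rounds, the parties guess $A$ or $B$.

We define $\mL(A,B)$ as the infimum of the objective in~\eqref{eq:m} over the tests implemented by such protocols. Lower bounds on $\mL$ therefore also apply to limits of protocols. We define $\mS(A,B)$ in the same way, requiring only that $T$ and $I-T$ be separable. Thus $m\le\mS\le\mL$. Each of these quantities is an infimum of positive linear functionals of $(A,B)$. Hence it is homogeneous, monotone in both arguments, and super-additive under sums of pairs.

\subsection{Properties of the Noncommutative Minimum}

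We use the following facts. All operators are positive semidefinite.
\begin{enumerate}
\item[(F1)] $m(A\otimes A',B\otimes B')\ge m(A,B)\,m(A',B')$~\cite[Theorem~3.6]{NBHWX}.
\item[(F2)] There are finite decompositions $A=\sum_xA_x$ and $B=\sum_xB_x$ into operators of rank at most one with $m(A,B)=\sum_xm(A_x,B_x)$~\cite[Lemma~3.5]{NBHWX}.
\item[(F3)] For states $\rho,\sigma$, let $Q_\alpha(\rho,\sigma)\coloneqq\Tr[\rho^\alpha\sigma^{1-\alpha}]$ and $\xi\coloneqq-\ln\inf_{0<\alpha<1}Q_\alpha(\rho,\sigma)$. Then $m(\rho^{\otimes n},\sigma^{\otimes n})\le e^{-n\xi}$ and $-\frac1n\ln m(\rho^{\otimes n},\sigma^{\otimes n})\to\xi$~\cite{Aud,NS}. For distinct faithful (positive definite) states, the infimum is attained at a unique $\alpha_*\in(0,1)$~\cite[Proposition~4.14]{NBHWX}.
\item[(F4)] For $\alpha\in(0,1)$, the quantity $Q_{\alpha,2}(A,B)\coloneqq\Tr[(A^{\alpha/2}B^{(1-\alpha)/2})^2]$ is multiplicative under tensor products and super-additive under sums of pairs. Noncommuting states satisfy $Q_{\alpha,2}<Q_\alpha$~\cite[Lemma~D.1 and Corollary~4.19]{NBHWX}.
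\end{enumerate}

\section{Compression and Local Achievability}
\label{sec:main}

Our protocols first reduce every factor to a qubit pair of the following form. Throughout, $W_b\coloneqq\proj{w_b}$ for unit vectors $w_0,w_1$.

\begin{definition}[Noisy Bit]
Let $\theta\in(0,1]$. A $\theta$-noisy bit with parameter $c\in(0,1]$ is a pair
\begin{equation}
(p_0W_0+p_1W_1,\ q_0W_0+q_1W_1)
\label{eq:bit}
\end{equation}
on $\mathbb C^2$ with positive weights such that $\langle w_0,w_1\rangle=\theta\sqrt c$, $p_0\le cp_1$, and $q_1\le cq_0$. Its \emph{points} of types $0$, $*$, and $1$ are, respectively,
\[
(p_0,q_0),\qquad(cp_1,cq_0),\qquad(p_1,q_1).
\]
The \emph{value} $\nu$ of a system of $k$ such pairs is the maximum of $\min\{\prod_iP_i,\prod_iQ_i\}$ over all choices of one point $(P_i,Q_i)$ from each pair. We omit $\theta$ when $\theta=1$.
\end{definition}

The definition is symmetric under exchanging the two hypotheses together with $w_0$ and $w_1$. Multiplying the two operators by positive scalars gives another noisy bit.

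\begin{lemma}[One-Qubit Compression]
\label{lem:compress}
Let $A,B\ge0$ have trace at most one, let $L\ge1$ be an integer, and let $\theta\in(0,1]$. Put $\eps\coloneqq2^{-L}$ and $f(t)\coloneqq\max\{m(A,tB),\eps,\eps t\}$. There are an instrument $\{\cN_\ell\}$ with qubit output, weights $\omega_\ell>0$, and $\theta$-noisy bits $(A_\ell,B_\ell)$ with parameters at least $\eps$, such that
\begin{equation}
\cN_\ell(A)\le\omega_\ell A_\ell,\qquad
\cN_\ell(B)\le\omega_\ell B_\ell,\qquad
\sum_\ell\omega_\ell\le2^{18}L^6\theta^{-2}.
\label{eq:compress}
\end{equation}
Every point of every $(A_\ell,B_\ell)$ lies in $[\eps,1]^2$ and equals $(f(t),f(t)/t)$ for some $t\in[\eps,1/\eps]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compress}.
\end{proof}

The construction turns the optimal tests at dyadic thresholds into a decreasing and an increasing chain of subspaces, which are almost orthogonal at each level. If they were exactly orthogonal, one projective measurement would serve all thresholds. We remove the overlap between the chains by outcomes that each involve only two levels, and such an outcome needs to retain only one qubit.

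From now on, $A=\bigotimes_iA_i$ and $B=\bigotimes_iB_i$ have positive semidefinite factors of trace at most one, and
\begin{equation}
u\in(0,1],\qquad u\ge\mu,\qquad L\coloneqq1+\lfloor\log_2(1/u)\rfloor,\qquad\eps\coloneqq2^{-L}\in[u/2,u).
\label{eq:u}
\end{equation}
For example, one can take $u=\mu$ or $u=m(A,B)$ when these are positive.

\begin{lemma}[Reduction to Noisy Bits]
\label{lem:reduce}
Suppose that $\mL\le e$ for every system of $k$ $\theta$-noisy bits with points in $[\eps,1]^2$, parameters at least $\eps$, and value at most $u$. Then $\mL(A,B)\le(2^{18}L^6\theta^{-2})^ke$. The reduction uses $k$ rounds. The same implication holds for $\mS$.
\end{lemma}
\begin{proof}
Each party applies its instrument from Lemma~\ref{lem:compress} and announces the label. The parties then use the test for the corresponding noisy bits. By~\eqref{eq:compress}, it suffices to show that these have value at most $u$.

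Choose points $(P_i,Q_i)=(f_i(t_i),f_i(t_i)/t_i)$. If some $f_i(t_i)$ equals $\eps$ or $\eps t_i$, then $\prod_iP_i$ or $\prod_iQ_i$ is at most $\eps$. Otherwise $P_i=m(A_i,t_iB_i)$ for all $i$. Put $t\coloneqq\prod_it_i$. Monotonicity and homogeneity give $\min\{1,1/t\}P_1\le m(A_1,(t_1/t)B_1)$, and hence
\[
\min\Big\{\prod_iP_i,\prod_iQ_i\Big\}=\min\{1,1/t\}\prod_iP_i\le\mu.\qedhere
\]
\end{proof}

\begin{lemma}[One Noisy Bit]
\label{lem:one}
A single noisy bit satisfies $m\le3\nu$.
\end{lemma}
\begin{proof}
For the tests $T=I,\ W_1,\ I-W_0,\ 0$, the two error terms in~\eqref{eq:m} are at most
\[
(0,2q_0),\qquad(p_0,2cq_0),\qquad(2cp_1,q_1),\qquad(2p_1,0),
\]
respectively. If $p_0>\nu$, then $q_0\le\nu$, and we use the first test. If $p_0\le\nu<cp_1$, then $cq_0\le\nu$, and we use the second. If $cp_1\le\nu<p_1$, then $q_1\le\nu$, and we use the third. Otherwise we use the fourth.
\end{proof}

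\begin{remark}[All Thresholds in One Qubit]
Since $f$ is nondecreasing and $f(t)/t$ is nonincreasing, $\min\{f(s),tf(s)/s\}\le f(t)$ for all $s,t>0$. Lemmas~\ref{lem:compress} and~\ref{lem:one} with $\theta=1$ therefore give
\[
\sum_\ell m(\cN_\ell(A),t\cN_\ell(B))\le3\cdot2^{18}L^6\max\{m(A,tB),\eps,\eps t\}\qquad\text{for all }t>0.
\]
This complements (F2), which is exact but concerns one threshold and need not be realizable by an instrument.
\end{remark}

The parties will reveal their bits gradually. For $x\in[c,1]$, the noisy bit~\eqref{eq:bit} \emph{at level $x$} is obtained by replacing $p_1,q_1,c$ with $xp_1,xq_1,c/x$. It is again a noisy bit, with points
\begin{equation}
(p_0,q_0),\qquad(cp_1,cq_0/x),\qquad(xp_1,xq_1).
\label{eq:level}
\end{equation}
For $k$ noisy bits, let $\nu(\mathbf x)$ denote the value at the levels $\mathbf x=(x_1,\ldots,x_k)$.

\begin{lemma}[Protocol Along a Path]
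\label{lem:path}
Suppose that $\mL\le\Gamma\nu$ for all systems of $k-1$ noisy bits with parameters at least $\eps$. Consider $k$ noisy bits with parameters $c_i\ge\eps$. If $\nu(\mathbf x)\le\nu_*$ along a continuous, coordinatewise nonincreasing path from $(1,\ldots,1)$ to $(c_1,\ldots,c_k)$, then, for every integer $R\ge1$,
\[
\mL\le\big(kR\,\eps^{-k/R}\,\Gamma+2^k\big)\nu_*.
\]
\end{lemma}
\begin{proof}
A party moves from level $x$ to a level $x'<x$ by applying
\[
w_0\mapsto w_0'\oplus0,\qquad w_1\mapsto\sqrt{x'/x}\,w_1'\oplus\sqrt{1-x'/x}
\]
and measuring which summand of $\mathbb C^2\oplus\mathbb C$ it holds. This map is an isometry, because $\langle w_0,w_1\rangle=\sqrt{c/x}$ and $\langle w_0',w_1'\rangle=\sqrt{c/x'}$. The first outcome leaves the noisy bit at level $x'$. The second leaves the pair of scalars $(x-x')(p_1,q_1)$, which is at most the point of type $1$ at level $x$. After absorbing these scalars, the other parties hold $k-1$ noisy bits of value at most $\nu(\mathbf x)$, where $\mathbf x$ denotes the levels before the move. They finish the test on their own, and this branch contributes at most $\Gamma\nu(\mathbf x)$ to the error.

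Cut the path into $R$ pieces, on each of which $\prod_ix_i$ falls by a factor at most $\eps^{-k/R}$. Cross each piece in at most $k$ moves, one coordinate at a time. By~\eqref{eq:level}, lowering a level by a factor $\lambda\ge1$ increases the value by a factor at most $\lambda$. So each move contributes at most $\Gamma\eps^{-k/R}\nu_*$.

If all parties reach $x_i=c_i$, they guess the hypothesis of larger trace. At level $c$, the traces are $p_0+cp_1\le2cp_1$ and $q_0+cq_1\le2q_0$, and $(cp_1,q_0)$ is the point of type $*$. This last branch contributes at most $2^k\nu_*$.
\end{proof}

\subsection{Two Parties}

\begin{theorem}[Polylogarithmic Loss for Two Parties]
\label{thm:two}
Let $k=2$, and let $u$ and $L$ be as in~\eqref{eq:u}. Then
\[
\mL(A,B)\le CL^{13}u.
\]
For every integer $R\ge1$, error at most $CRL^{12}u^{1-2/R}$ is achievable in $2R+3$ rounds.
\end{theorem}
\begin{proof}
Consider two noisy bits with value $\nu$ and parameters at least $\eps$. After exchanging the hypotheses if necessary, the points of type $*$ satisfy $P_1P_2\le\nu$. Take the path $x_i=\max\{c_i,\tau\}$, with $\tau$ decreasing from $1$ to $\eps$. We claim that $\nu(\mathbf x)\le\nu$ along it.

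Choose one point in~\eqref{eq:level} for each party. If every party with a point of type $1$ has $x_i=c_i$, then each first coordinate is at most that of the point of type $*$, so $P_1P_2\le\nu$. Otherwise some party $i$ has type $1$ and $x_i=\tau\le x_j$, where $j$ is the other party. Compared with the levels $(1,1)$, the product $P_1P_2$ has not increased, and $Q_1Q_2$ has been multiplied by at most $x_i/x_j\le1$. This proves the claim.

Lemmas~\ref{lem:one} and~\ref{lem:path} now give error at most $(6R\eps^{-2/R}+4)\nu$, using $2R$ moves and one final measurement. The choice $R=2L$ gives
\begin{equation}
\mL\le28L\nu.
\label{eq:twobits}
\end{equation}
Both statements follow from Lemma~\ref{lem:reduce}.
\end{proof}

\subsection{Three Parties}

Suppose that three parties lower their levels together to $x$. A choice of types $(1,*,*)$ then multiplies $\prod_iQ_i$ by $x/x^2$, so the value can increase. A suitable choice of path limits this increase.

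\begin{theorem}[Power $6/7$ for Three Parties]
\label{thm:three}
Let $k=3$, and let $u$ and $L$ be as in~\eqref{eq:u}. Then
\[
\mL(A,B)\le CL^{20}u^{6/7}.
\]
\end{theorem}
\begin{proof}
We may assume that $u<1$. Consider three noisy bits as in Lemma~\ref{lem:reduce}. We find a path along which $\nu(\mathbf x)\le u^{6/7}$, possibly after exchanging the hypotheses. Lemma~\ref{lem:path} with $R=3L$ and~\eqref{eq:twobits} then give $\mL\le512L^2u^{6/7}$, and Lemma~\ref{lem:reduce} completes the proof.

\underline{Logarithmic coordinates}: Put $\zeta\coloneqq u^{1/7}$, $c_i=\zeta^{h_i}$, and $x_i=\zeta^{y_i}$. For party $i$, write $q_1=c_iq_0\zeta^{l_i}$ and $p_0=c_ip_1\zeta^{r_i}$, so that $l_i,r_i\ge0$. Let $(\zeta^X,\zeta^Y)$ be the coordinatewise product of the three original points of type $*$. All weights are at most one, so
\begin{equation}
X,Y\ge h_1+h_2+h_3.
\label{eq:XY}
\end{equation}
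Describe a choice of points by the set $S$ of parties with type $1$ and the set $T$ of parties with type $0$. By~\eqref{eq:level}, the exponents of the two products are
\begin{align*}
X_{S,T}(\mathbf y)&=X-\sum_{i\in S}(h_i-y_i)+\sum_{i\in T}r_i,\\
Y_{S,T}(\mathbf y)&=Y+\sum_{i\in S}(l_i+y_i)-\sum_{i\in T}h_i-\sum_{j\notin S\cup T}y_j.
\end{align*}
At $\mathbf y=0$, their maximum is at least $7$ for every $(S,T)$. Call $(S,T)$ \emph{safe} at $\mathbf y$ if their maximum is at least $6$. We need a nondecreasing path from $0$ to $(h_1,h_2,h_3)$ along which every choice is safe. Since $X_{S,T}$ is nondecreasing, a choice is safe whenever
\begin{equation}
\sum_{j\notin S\cup T}y_j-\sum_{i\in S}y_i\le1.
\label{eq:safe}
\end{equation}
In particular, all choices with $|S|\ge2$ are safe when $y_1,y_2,y_3$ satisfy the triangle inequalities.

\underline{Case 1: $\min_ih_i\le2$}. Order the parties so that $h_1\ge h_2\ge h_3$. The choice $S=T=\varnothing$ gives $\max\{X,Y\}\ge7$, so we may assume that $X\ge7$. Put $e_i\coloneqq\max\{h_i-1,0\}$, and note that $e_3\le1$. Choices with $S=\varnothing$ are always safe, and choices with $S=\{i\}$ are safe once $y_i\ge e_i$. The path has four legs. The first two are the segments
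\[
(0,0,0)\to(e_3,e_3,e_3)\to(e_2,e_2,e_3).
\]
On the third leg, $(y_2,y_3)$ increases linearly to $(h_2,h_3)$, and $y_1=\min\{h_1,y_2+y_3-e_3\}$. On the fourth leg, $y_1$ increases to $h_1$.

For $S=\{1\}$, we always have $y_2+y_3-y_1\le e_3\le1$ or $y_1=h_1$. For $S=\{2\}$, condition~\eqref{eq:safe} holds on the first two legs, and $y_2\ge e_2$ afterwards. For $S=\{3\}$, it holds on the first leg, and $y_3\ge e_3$ afterwards. The coordinate $y_1$ is always the largest, and $y_1\le y_2+y_3$ on the first three legs. Thus~\eqref{eq:safe} covers all choices with $|S|\ge2$, except $S=\{2,3\}$ on the fourth leg. There $y_2=h_2$ and $y_3=h_3$, so $X_{S,T}\ge X\ge7$.

\underline{Case 2: $\min_ih_i>2$}. The choice $S=\{3\}$, $T=\{1\}$ gives
\[
\max\{X-h_3+r_1,\ Y+l_3-h_1\}\ge7.
\]
Hence $X+r_1\ge9$ or $Y+l_3\ge9$. Exchanging the hypotheses exchanges $X$ with $Y$ and $r_i$ with $l_i$. After this exchange and a relabeling, if necessary, we have $Y+l_3\ge9$. Take the polygonal path
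\[
(0,0,0)\to(1,1,1)\to(2,2,1)\to(2,2,2)\to(h_1,h_2,h_3).
\]
By~\eqref{eq:XY}, $X_{S,T}(\mathbf y)\ge\sum_{i\in S}y_i+\sum_{j\notin S}h_j$. So a choice is safe if $y_i\ge2$ for all $i\in S$. This covers $S=\varnothing$, the entire fourth leg, and $S=\{1\},\{2\}$ on the third leg.

The triangle inequalities hold on the first three legs, which covers $|S|\ge2$. On the first two legs, $y_1=y_2$ and $y_3\le1$, so~\eqref{eq:safe} holds for $S=\{1\},\{2\}$. It remains to consider $S=\{3\}$ on the first three legs. If $T\ne\varnothing$, then~\eqref{eq:safe} holds because $y_1=y_2\le y_3+1$. If $T=\varnothing$, then
\[
Y_{S,T}(\mathbf y)=Y+l_3-(y_1+y_2-y_3)\ge9-3=6.\qedhere
\]
\end{proof}

\subsection{Optimality}

For the lower bounds, let party $i$ hold a pair of the form~\eqref{eq:bit} with $\langle w_0,w_1\rangle=\sqrt{c_i}\in(0,1)$. The weights may now be arbitrary nonnegative numbers. We describe an operator $E_i\ge0$ on the span of $w_0,w_1$ by
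\[
a_i\coloneqq\langle w_1|E_i|w_1\rangle,\qquad
b_i\coloneqq\langle w_0|E_i|w_0\rangle,\qquad
v_i\coloneqq\langle w_0|E_i|w_1\rangle/\sqrt{c_i}.
\]
The possible triples are exactly those with $a_i,b_i\ge0$ and $c_i|v_i|^2\le a_ib_i$, and the identity corresponds to $(1,1,1)$.

A \emph{product tree} is a finite rooted tree whose nodes are labeled by tuples $(E_1,\ldots,E_k)$ of nonzero positive semidefinite operators, with $(I,\ldots,I)$ at the root. At each internal node, one party is active. Its entries at the children sum to its entry at the node, and the other entries are unchanged. For $E=\bigotimes_iE_i$, put
\[
m_E\coloneqq m(E^{1/2}AE^{1/2},E^{1/2}BE^{1/2})=\min_{0\le T\le E}\{\Tr[A(E-T)]+\Tr[BT]\}.
\]

\begin{lemma}[Stopping a Protocol]
\label{lem:stop}
Consider an LOCC protocol for these pairs with at most $r$ rounds and error $e$. Let $F_1,\ldots,F_J$ be real functions that are linear in each real triple $(a_i,b_i,v_i)$ and positive at the root. Then there is a product tree of depth at most $r+k$ with the following properties.
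\begin{enumerate}
\item Every node has $v_i\ge0$ and $F_j\ge0$ for all $i$ and $j$.
\item Every leaf is \emph{stopped}, meaning that some $F_j$ vanishes, or has \emph{rank one}, meaning that $a_ib_i=c_iv_i^2$ for all $i$.
\item The sum of $m_E$ over the leaves is at most $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stop}.
\end{proof}

A multilinear function of the triples sums over the leaves to its value at the root. Hence $V\coloneqq\prod_iv_i$ is a probability distribution on the leaves, and we write $\EE$ for its expectation. Where $V>0$, put $x_i\coloneqq a_i/v_i$ and $z_i\coloneqq b_i/v_i$. Multilinearity and the third property give
\begin{equation}
\EE[x_i]\le1,\qquad\EE[z_i]\le1,\qquad\EE[x_1\cdots x_k]\le1,\qquad\EE[m_E/V]\le e.
\label{eq:means}
\end{equation}
Super-multiplicativity bounds the error that remains at a node.

\begin{lemma}[Error at a Node]
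\label{lem:node}
For each party, let $(P_i,Q_i)$ be either $a_i(p_1,q_1)$ (type $1$) or, provided that $v_i>0$, the pair $\frac12c_iv_i^2(p_1/b_i,\,q_0/a_i)$ (type $*$). Then $m_E\ge\min\{\prod_iP_i,\prod_iQ_i\}$. If $V>0$, the same bound holds for $m_E/V$ with the pairs
\begin{equation}
x_i(p_1,q_1)\quad\text{(type $1$)},\qquad\tfrac12c_i(p_1/z_i,\,q_0/x_i)\quad\text{(type $*$)}.
\label{eq:types}
\end{equation}
\end{lemma}
\begin{proof}
We may assume that all $P_i,Q_i$ are positive. Put $A_i'\coloneqq E_i^{1/2}A_iE_i^{1/2}$ and $B_i'\coloneqq E_i^{1/2}B_iE_i^{1/2}$, and let $\psi_b$ be the projection onto $E_i^{1/2}w_b$. For type $1$, both $A_i'/P_i$ and $B_i'/Q_i$ dominate $\psi_1$. For type $*$, they dominate $2\psi_1/\kappa$ and $2\psi_0/\kappa$, where $\kappa\coloneqq\Tr[\psi_0\psi_1]=c_iv_i^2/(a_ib_i)$. Moreover, $m(\psi_1,\psi_0)=1-\sqrt{1-\kappa}\ge\kappa/2$. In both cases, $m(A_i'/P_i,B_i'/Q_i)\ge1$. The claim follows from (F1), monotonicity, and homogeneity.
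\end{proof}

\begin{example}[A Family of Qutrit States]
\label{ex:family}
Let $s\in(0,1)$. For $k=2$, put $c\coloneqq s^2$, and for $k=3$, put $c\coloneqq s^6$. Let $q\coloneqq s^kc$, $w_0\coloneqq|0\rangle$, $w_1\coloneqq\sqrt c\,|0\rangle+\sqrt{1-c}\,|1\rangle$, and
\[
\rho\coloneqq sW_1+(1-s)\proj2,\qquad\sigma\coloneqq\frac{W_0+qW_1}{1+q}.
\]
Consider the collective test that guesses $\rho$ on all basis strings containing a $2$ and on the unit vector
\[
\psi\coloneqq(w_1^{\otimes k}-c^{k/2}w_0^{\otimes k})/\sqrt{1-c^k}.
\]
Its error under $\rho^{\otimes k}$ is $s^kc^k$. A product of $j$ vectors $w_1$ and $k-j$ vectors $w_0$ has squared overlap $c^{k-j}(1-c^j)^2/(1-c^k)\le c^{k-j}$ with $\psi$, and this overlap vanishes for $j=0$. The error under $\sigma^{\otimes k}$ is therefore at most $\sum_{j\ge1}\binom kjq^jc^{k-j}\le(2^k-1)s^kc^k$. Hence
\begin{equation}
m(\rho^{\otimes k},\sigma^{\otimes k})\le2^ks^kc^k.
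\label{eq:collective}
\end{equation}
By monotonicity, the error of any test between $\rho^{\otimes k}$ and $\sigma^{\otimes k}$ is at least $2^{-k}$ times its error for $k$ copies of the pair
\begin{equation}
(sW_1,\ W_0+qW_1).
\label{eq:core}
\end{equation}
\end{example}

\begin{theorem}[The Power $6/7$ Is Optimal]
\label{thm:lower3}
For $k=3$ and every $s\in(0,1)$, the states in Example~\ref{ex:family} satisfy
\[
m(\rho^{\otimes3},\sigma^{\otimes3})\le8s^{21},\qquad\mL(\rho^{\otimes3},\sigma^{\otimes3})\ge2^{-12}s^{18}.
\]
\end{theorem}
\begin{proof}
The first bound is~\eqref{eq:collective}. For the second, we show that every protocol for three copies of~\eqref{eq:core}, with $c=s^6$ and $q=s^9$, has error
\begin{equation}
e\ge2^{-9}s^{18}.
\label{eq:core3}
\end{equation}
Apply Lemma~\ref{lem:stop} with $F=a_1a_2a_3-s^9v_1v_2v_3$. By~\eqref{eq:means} and Markov's inequality, the four variables $z_1,z_2,z_3,x_1x_2x_3$ are all at most $8$ with probability at least $1/2$. Consider a leaf in this event.

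If the leaf is stopped, then $x_1x_2x_3=s^9$, and by symmetry we may assume that $x_1\ge s^3$. The types $(1,*,*)$ in~\eqref{eq:types} give
\[
\frac{m_E}V\ge\min\Big\{\frac{s^{15}x_1}{4z_2z_3},\ \frac{s^{21}x_1}{4x_2x_3}\Big\}
\ge\min\Big\{\frac{s^{18}}{256},\ \frac{s^{12}x_1^2}4\Big\}=\frac{s^{18}}{256}.
\]
If the leaf has rank one, then $c/z_i=x_i$ and $s^9\le x_1x_2x_3\le8$. The types $(*,*,*)$ give
\[
\frac{m_E}V\ge\frac18\min\Big\{s^3x_1x_2x_3,\ \frac{s^{18}}{x_1x_2x_3}\Big\}\ge\frac{s^{18}}{64}.
\]
The last inequality in~\eqref{eq:means} now proves~\eqref{eq:core3}.
\end{proof}

\begin{theorem}[A Logarithm and Many Rounds Are Necessary]
\label{thm:lower2}
For $k=2$ and every $s\in(0,1)$, the states in Example~\ref{ex:family} satisfy
\[
m(\rho^{\otimes2},\sigma^{\otimes2})\le4s^6,\qquad
\mL(\rho^{\otimes2},\sigma^{\otimes2})\ge\frac{s^6}{20}\Big(\ln\frac1s-2\Big).
\]
Every protocol with at most $r$ rounds has error at least $s^{6-1/(r+2)}/192$.
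\end{theorem}
\begin{proof}
The first bound is~\eqref{eq:collective}. Let $e=s^6M$ be the error of a protocol for two copies of~\eqref{eq:core}, with $c=s^2$ and $q=s^4$. On leaves with $V>0$, write $X\coloneqq x_1x_2$ and $G\coloneqq m_E/(s^6V)$, so that $\EE[G]\le M$. At such a leaf of rank one, the types $(*,*)$ give
\begin{equation}
4G\ge\min\{X/s^4,\ 1/(s^2X)\}.
\label{eq:rankone2}
\end{equation}

\underline{Arbitrarily many rounds}: Apply Lemma~\ref{lem:stop} with $F_1=(a_1-s^2b_1)(a_2+b_2)$ and $F_2=(a_1+b_1)(a_2-s^2b_2)$. Every node then has $a_i\ge s^2b_i$, and thus $a_i>0$. Put $t_i\coloneqq v_i/a_i$. The types $(1,*)$ give $m_E\ge\frac12s^6a_1a_2t_2^2$, which also holds trivially if $v_2=0$. Adding the symmetric bound yields
\[
\sum_{\text{leaves}}a_1a_2(t_1^2+t_2^2)\le4M.
\]
The function $\varphi(t_1,t_2)\coloneqq t_1^2+t_2^2-t_1t_2\ln(t_1+t_2)$, with $\varphi(0,0)=0$, is convex in each variable on $[0,\infty)^2$, since
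\[
\partial_1^2\varphi=2-\frac{2t_2}{t_1+t_2}+\frac{t_1t_2}{(t_1+t_2)^2}\ge0.
\]
If party $i$ is active at a node, then $t_i$ is the $a_i$-weighted average of its values at the children. Jensen's inequality gives $\sum_{\text{leaves}}a_1a_2\varphi(t_1,t_2)\ge\varphi(1,1)>1$. Since $a_1a_2t_1t_2=V$, we obtain
\begin{equation}
\EE[\ln(1/x_1+1/x_2)]\le4M-1.
\label{eq:potential}
\end{equation}

At a stopped leaf with $V>0$, we have $1/x_i=1/(s^2z_i)$ for some $i$. At a leaf of rank one with $V>0$, \eqref{eq:rankone2} implies
\[
\frac1{x_1}+\frac1{x_2}\ge\frac2{\sqrt X}\ge\min\Big\{\frac1{s^2\sqrt G},\ \frac1{sX\sqrt G}\Big\}.
\]
In every case, $\ln t\le t$ gives $\ln(1/x_1+1/x_2)\ge\ln(1/s)-z_1-z_2-X-G$. Taking expectations and using~\eqref{eq:means} and~\eqref{eq:potential}, we find that $5M\ge\ln(1/s)-2$.

\underline{At most $r$ rounds}: Put $\lambda\coloneqq s^{-1/(r+2)}$, and apply Lemma~\ref{lem:stop} instead with $F_1=\lambda a_1v_2-a_2v_1$ and $F_2=\lambda a_2v_1-a_1v_2$. Along the branch to a leaf with $V>0$, the ratio $x_1/x_2$ stays in $[1/\lambda,\lambda]$, and each step changes only one $x_i$. So $\min\{x_1,x_2\}$ falls by a factor at most $\lambda$ per step, and $x_1,x_2\ge s$ at the leaf.

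With probability at least $1/2$, we have $z_1,z_2,X\le6$. If such a leaf is stopped, say with $x_1=\lambda x_2$, the types $(1,*)$ give
\[
G\ge\min\Big\{\frac{x_1}{2s^2z_2},\ \frac{x_1}{2x_2}\Big\}\ge\frac\lambda{12}.
\]
If it has rank one, then~\eqref{eq:rankone2} gives $G\ge1/(24s^2)\ge\lambda/24$. Thus $M\ge\lambda/48$.

Passing from~\eqref{eq:core} to the normalized states costs a factor $4$ in both bounds.
\end{proof}

\section{Applications}
\label{sec:apps}

\subsection{The Chernoff Exponent for a Fixed Number of Parties}

Let each of $k$ parties hold $n$ copies of $\rho$ or of $\sigma$, and define
\[
\xi_k\coloneqq\limsup_{n\to\infty}-\frac1{kn}\ln\mL\big((\rho^{\otimes n})^{\otimes k},(\sigma^{\otimes n})^{\otimes k}\big).
\]
By (F3), $\xi_k\le\xi$. Fixed positive priors do not change this exponent.

\begin{corollary}[Two Parties versus Three]
\label{cor:chernoff}
Every pair of states satisfies $\xi_2=\xi$ and $\xi_3\ge\frac67\xi$. The pair in Example~\ref{ex:family} with $k=3$ and $s=1/10$ satisfies $\xi_3<\xi$.
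\end{corollary}
\begin{proof}
If $\xi=\infty$, the states are orthogonal, and one party distinguishes them perfectly. Otherwise apply Theorems~\ref{thm:two} and~\ref{thm:three} with $u=e^{-kn\xi}$. This choice is allowed by (F3) and~\eqref{eq:mu}, and it gives $L=O(n)$.

For the example, $\rho^{\otimes n}\ge s^nW_1^{\otimes n}$ and $(1+s^9)^n\sigma^{\otimes n}\ge W_0^{\otimes n}+s^{9n}W_1^{\otimes n}$. Applying~\eqref{eq:core3} with $s^n$ in place of $s$ gives
\[
\xi_3\le6\ln(1/s)+\ln(1+s^9).
\]
On the other hand, operator monotonicity gives $\sigma^{2/3}\le(W_0+s^9I)^{2/3}\le W_0+s^6I$. Hence $Q_{1/3}(\rho,\sigma)=s^{1/3}\langle w_1|\sigma^{2/3}|w_1\rangle\le2s^{19/3}$. At $s=1/10$, we obtain $\xi-\xi_3\ge\frac13\ln10-\ln2-10^{-9}>0.07$.
\end{proof}

A loss of exponent is not special to this example. To show that it occurs for all noncommuting faithful pairs, we first consider symmetric pairs of qubit operators.

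\begin{lemma}[Symmetric Pairs]
\label{lem:symmetric}
Let party $i$ hold $(W_1+\eta W_0,\ W_0+\eta W_1)$, where $\eta>0$ and the squared overlap satisfies $0<c_i\le c<1$. Then, for every $j\in\{1,\ldots,k\}$,
\[
\mL\ge\frac1{2(8k)^k}\min\{c^{-j/2},\ \eta^jc^{-k/2}\}\prod_{i=1}^kc_i.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:stop} with $F_1=\prod_ia_i-c^{k/2}\prod_iv_i$ and $F_2=\prod_ib_i-c^{k/2}\prod_iv_i$. A leaf of rank one with $V>0$ has $\prod_ix_iz_i\le c^k$, so it is also stopped. With probability at least $1/2$, all $x_i$ and $z_i$ are at most $4k$.

Consider such a leaf. By the symmetry between the hypotheses, we may assume that $\prod_ix_i=c^{k/2}$. Let $S$ contain the $j$ parties with the largest $x_i$, so that $\prod_{i\in S}x_i\ge c^{j/2}$. Use type $1$ on $S$ and type $*$ elsewhere. Since $\prod_{i\notin S}c_i\ge c^{-j}\prod_ic_i$, the two products from~\eqref{eq:types} are at least
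\[
(8k)^{-k}c^{-j/2}\prod_ic_i
\qquad\text{and}\qquad
2^{-k}\eta^jc^{-j}\,\frac{\prod_{i\in S}x_i^2}{\prod_ix_i}\prod_ic_i\ \ge\ 2^{-k}\eta^jc^{-k/2}\prod_ic_i.
\]
The claim follows from~\eqref{eq:means}.
\end{proof}

\begin{theorem}[A Gap for Every Noncommuting Faithful Pair]
\label{thm:gap}
Let $\rho,\sigma$ be faithful states with $[\rho,\sigma]\ne0$. Let $D$ be the least number with $e^{-D}\sigma\le\rho\le e^D\sigma$, and put $\Delta\coloneqq\ln(Q_{\alpha_*}(\rho,\sigma)/Q_{\alpha_*,2}(\rho,\sigma))>0$. Then
\[
\xi_k\le\xi-\frac\Delta{2k}\Big\lfloor\frac{k\Delta}{\Delta+2D}\Big\rfloor.
\]
In particular, $\xi_k<\xi$ for all $k\ge1+2D/\Delta$.
\end{theorem}
\begin{proof}
Let $j\coloneqq\lfloor k\Delta/(\Delta+2D)\rfloor$. We may assume that $j\ge1$. Fix $\Delta'\in(0,\Delta)$, and put $c\coloneqq e^{-n\Delta'}$ and $\eta\coloneqq e^{-nD}$.

Apply (F2) to $(\rho^{\otimes n},\sigma^{\otimes n})$, and discard the pairs with $m(A_x,B_x)=0$. Write the remaining pairs as $(p_xW_{x,1},q_xW_{x,0})$, with squared overlaps $c_x>0$, and put $r_x\coloneqq\min\{p_x,q_x\}$. Projecting onto the vector of larger weight shows that $m(A_x,B_x)\le r_xc_x$. Moreover, (F4) gives
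\[
\sum_xr_xc_x^2\le\sum_xp_x^{\alpha_*}q_x^{1-\alpha_*}c_x^2=\sum_xQ_{\alpha_*,2}(A_x,B_x)\le e^{-n(\xi+\Delta)}.
\]
Let $\mathcal X\coloneqq\{x:c_x\le c\}$. By (F3),
\begin{equation}
\sum_{x\in\mathcal X}r_xc_x\ge m(\rho^{\otimes n},\sigma^{\otimes n})-e^{-n(\xi+\Delta-\Delta')}=e^{-n\xi+o(n)}.
\label{eq:mass}
\end{equation}
Since $\rho^{\otimes n}\ge\eta\sigma^{\otimes n}$ and $\sigma^{\otimes n}\ge\eta\rho^{\otimes n}$, we have
\[
2\rho^{\otimes n}\ge\sum_{x\in\mathcal X}r_x(W_{x,1}+\eta W_{x,0}),\qquad
2\sigma^{\otimes n}\ge\sum_{x\in\mathcal X}r_x(W_{x,0}+\eta W_{x,1}).
\]
Take $k$-fold tensor products, use the monotonicity and super-additivity of $\mL$, and apply Lemma~\ref{lem:symmetric} to each term. With~\eqref{eq:mass}, this gives
\[
\mL\ge\exp\big(-nk\xi+n\min\{j\Delta'/2,\ k\Delta'/2-jD\}+o(n)\big).
\]
Let $n\to\infty$ and then $\Delta'\to\Delta$. By the choice of $j$, the minimum tends to $j\Delta/2$.
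\end{proof}

\subsection{Comparison with Separable Measurements}

The compression lemma also shows that the polynomial loss in Theorem~\ref{thm:lower3} is specific to LOCC.

\begin{proposition}[One-Shot Bound for Separable Tests]
\label{prop:sep}
For every $k$, for product operators with factors of trace at most one, and for $u$ and $L$ as in~\eqref{eq:u},
\[
\mS(A,B)\le(Ck^2L^6)^ku.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:reduce} with $\theta=1/(2k)$, it suffices to prove $\mS\le3^ku$ for $\theta$-noisy bits of value at most $u$. Represent each effect by its matrix elements between the product vectors $w_{b_1}\otimes\cdots\otimes w_{b_k}$. This invertible local congruence preserves separability, and the error depends only on the diagonal entries. The identity becomes
\[
\bigotimes_i(\proj0+\proj1+g_i\mathsf X),\qquad g_i\coloneqq\theta\sqrt{c_i},\qquad\mathsf X\coloneqq|0\rangle\!\langle1|+|1\rangle\!\langle0|.
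\]
The $3^k$ terms of this product correspond to the choices of points, with $g_i\mathsf X$ corresponding to type $*$.

Consider a term whose set $S$ of parties with type $*$ is nonempty. If $\prod_iP_i\le u$, put $D_i\coloneqq\theta\diag(1,c_i)$ and assign the guess $B$. Otherwise $\prod_iQ_i\le u$; put $D_i\coloneqq\theta\diag(c_i,1)$ and assign the guess $A$. Replace the factor $\bigotimes_{i\in S}g_i\mathsf X$ by
\[
\bigotimes_{i\in S}g_i\mathsf X+\bigotimes_{i\in S}D_i.
\]
This operator is separable, since it is the average of $\bigotimes_{i\in S}(D_i\pm g_i\mathsf X)$ over sign patterns with product $+1$, and $D_i\pm g_i\mathsf X\ge0$. The resulting effect contributes at most $(2\theta)^{|S|}u\le u$ to the error, because $p_0\le cp_1$ and $q_1\le cq_0$.

In total, we have added at most $(1+\theta)^k-1<1$ to each diagonal entry. Subtract this amount from the corresponding term with $S=\varnothing$. Each such term remains a positive product operator, and with the better guess it contributes at most $u$.
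\end{proof}

For the three-qutrit states, we thus have $\mS=O(s^{21}\log^{18}(2/s))$, whereas $\mL=\Omega(s^{18})$. In particular, no separable or PPT relaxation can prove Theorem~\ref{thm:lower3}.

\section{Concluding Remarks and Future Directions}
\label{sec:conclusion}

For binary tests between product states, the best power $\vartheta_k$ in a dimension-free bound $\mL\le m^{\vartheta_k-o(1)}$, as $m\to0$, is $\vartheta_2=1$ for two parties and $\vartheta_3=6/7$ for three. Super-multiplicativity enters on both sides. It shows that the two-party protocol is nearly optimal among all measurements, and it bounds the error that remains when a protocol is stopped.

Three questions remain open. The optimal power of the logarithm for two parties lies between $1$ and $13$. For $k\ge4$, \eqref{eq:sqrt} and Theorem~\ref{thm:lower3} give only $1/2\le\vartheta_k\le6/7$. Finally, we do not have a formula for $\xi_k$ when $k\ge3$, and we do not know the smallest possible ratio $\xi_3/\xi$.

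\begin{thebibliography}{99}
\bibitem{Hel} C.~W. Helstrom, ``Quantum detection and estimation theory,'' \emph{J. Stat. Phys.} 1, 231 (1969).
\bibitem{Hol} A.~S. Holevo, ``Statistical decision theory for quantum systems,'' \emph{J. Multivariate Anal.} 3, 337 (1973).
\bibitem{NBHWX} T.~Nuradha, S.~Bhalerao, C.~Hirche, M.~M. Wilde, and M.~Xu, ``Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing,'' arXiv:2611.30038 (2026).
\bibitem{WSHV} J.~Walgate, A.~J. Short, L.~Hardy, and V.~Vedral, ``Local distinguishability of multipartite orthogonal quantum states,'' \emph{Phys. Rev. Lett.} 85, 4972 (2000).
\bibitem{VSPM} S.~Virmani, M.~F. Sacchi, M.~B. Plenio, and D.~Markham, ``Optimal local discrimination of two multipartite pure states,'' \emph{Phys. Lett. A} 288, 62 (2001).
\bibitem{DLT} D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, ``Quantum data hiding,'' \emph{IEEE Trans. Inf. Theory} 48, 580 (2002).
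\bibitem{FvdG} C.~A. Fuchs and J.~van de Graaf, ``Cryptographic distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans. Inf. Theory} 45, 1216 (1999).
\bibitem{CL} H.-C. Cheng and P.-C. Liu, ``Multiple quantum hypothesis testing: One-shot pairwise bounds and sharp asymptotics,'' arXiv:2606.06246 (2026).
\bibitem{Hay} M.~Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory} 55, 3807 (2009).
\bibitem{CVMB} J.~Calsamiglia, J.~I. de Vicente, R.~Mu\~noz-Tapia, and E.~Bagan, ``Local discrimination of mixed states,'' arXiv:1004.5522 (2010).
\bibitem{MW} W.~Matthews and A.~Winter, ``On the Chernoff distance for asymptotic LOCC discrimination of bipartite quantum states,'' arXiv:0710.4113 (2007).
\bibitem{CWY} H.-C. Cheng, A.~Winter, and N.~Yu, ``Discrimination of quantum states under locality constraints in the many-copy setting,'' arXiv:2011.13063 (2020).
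\bibitem{CH} E.~Chitambar and M.-H. Hsieh, ``Asymptotic state discrimination and a strict hierarchy in distinguishability norms,'' arXiv:1311.1536 (2013).
\bibitem{BWW} M.~A. Ballester, S.~Wehner, and A.~Winter, ``State discrimination with post-measurement information,'' \emph{IEEE Trans. Inf. Theory} 54, 4183 (2008).
\bibitem{CB} A.~Chefles and S.~M. Barnett, ``Quantum state separation, unambiguous discrimination and exact cloning,'' \emph{J. Phys. A} 31, 10097 (1998).
\bibitem{MI} N.~Ma and P.~Ishwar, ``The infinite-message limit of two-terminal interactive source coding,'' \emph{IEEE Trans. Inf. Theory} 59, 4071 (2013).
\bibitem{BGPW} M.~Braverman, A.~Garg, D.~Pankratov, and O.~Weinstein, ``From information to exact communication,'' in \emph{Proc. 45th ACM STOC} (2013).
\bibitem{Ben} C.~H. Bennett et al., ``Quantum nonlocality without entanglement,'' \emph{Phys. Rev. A} 59, 1070 (1999).
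\bibitem{KKB} M.~Kleinmann, H.~Kampermann, and D.~Bru\ss, ``Asymptotically perfect discrimination in the local-operation-and-classical-communication paradigm,'' \emph{Phys. Rev. A} 84, 042326 (2011).
\bibitem{CLMO} A.~M. Childs, D.~Leung, L.~Man\v{c}inska, and M.~Ozols, ``A framework for bounding nonlocality of state discrimination,'' arXiv:1206.5822 (2012).
\bibitem{Aud} K.~M.~R. Audenaert et al., ``Discriminating states: The quantum Chernoff bound,'' \emph{Phys. Rev. Lett.} 98, 160501 (2007).
\bibitem{NS} M.~Nussbaum and A.~Szko{\l}a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.} 37, 1040 (2009).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:compress}}
\label{app:compress}

Let $A$ and $B$ act on $\cH$, and put
\[
N\coloneqq2L,\qquad\delta\coloneqq\frac1{2N^2},\qquad\eta\coloneqq\frac{\theta\delta}{16},\qquad\Lambda\coloneqq\frac{2N}{\eta^2}=2^{11}N^5\theta^{-2}.
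\]

\emph{The noisy bits.} The function $f$ is nondecreasing, and $f(t)/t$ is nonincreasing. Since $m(A,tB)\le\min\{1,t\}$, we have $f(\eps)=\eps$ and $f(1/\eps)=1$. Thus $(f(t),f(t)/t)\in[\eps,1]^2$ for $t\in[\eps,1/\eps]$. For $0\le l\le N$, define
\[
t_l\coloneqq2^{l-L},\qquad\alpha_l\coloneqq f(t_l),\qquad\beta_l\coloneqq f(t_l)/t_l.
\]
Then $\alpha_l\le\alpha_{l+1}\le2\alpha_l$, $\beta_{l+1}\le\beta_l\le2\beta_{l+1}$, and $\alpha_N=\beta_0=1$.

The labels of the instrument are the pairs $(i,j)$ with $0\le i\le j\le N-1$. For such a pair, put $t_{ij}\coloneqq\alpha_j/\beta_i\in[t_i,t_j]$ and $c_{ij}\coloneqq f(t_{ij})/\alpha_j\in[\eps,1]$. We have
\[
c_{ij}\alpha_j=f(t_{ij})\ge\alpha_i,\qquad c_{ij}\beta_i=f(t_{ij})/t_{ij}\ge\beta_j.
\]
Hence $(A_{ij},B_{ij})\coloneqq(\alpha_iW_0+\alpha_jW_1,\ \beta_iW_0+\beta_jW_1)$, with $\langle w_0,w_1\rangle=g_{ij}\coloneqq\theta\sqrt{c_{ij}}$, is a $\theta$-noisy bit whose points have the required form.

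\emph{Two chains of subspaces.} Let $T_l$ project onto the positive eigenspace of $A-t_lB$. It is an optimal test for $(A,t_lB)$, so $\Tr[A(I-T_l)]\le\alpha_l$ and $\Tr[BT_l]\le\beta_l$. The operators
\[
H_A\coloneqq\sum_{l=0}^{N-1}\frac{I-T_l}{\alpha_l},\qquad H_B\coloneqq\sum_{l=0}^{N-1}\frac{T_l}{\beta_l}
\]
therefore satisfy $\Tr[AH_A]\le N$ and $\Tr[BH_B]\le N$. For $1\le l\le N-1$, let $U_l$ be the spectral subspace of $H_A$ for eigenvalues at most $\eta^2/\alpha_l$, and let $V_l$ be that of $H_B$ for eigenvalues at most $\eta^2/\beta_l$. Put $U_0=V_N=\cH$ and $U_N=V_0=\{0\}$. The subspaces $U_l$ decrease, and the subspaces $V_l$ increase.

For $0\le j\le N-1$, let $\Pi_j$ project onto $(U_{j+1}+V_j)^\perp$. Markov's inequality gives
\begin{equation}
\Tr[A\Pi_j]\le\frac{N\alpha_{j+1}}{\eta^2}\le\Lambda\alpha_j,\qquad
\Tr[B\Pi_j]\le\frac{N\beta_j}{\eta^2}\le\Lambda\beta_j,
\label{eq:weights}
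\end{equation}
where the endpoint cases follow from $\alpha_N=\beta_0=1$.

Let $i<j$, and take unit vectors $u\in U_j$ and $v\in V_{i+1}$. Choose $h\in\{i,\ldots,j\}$ with $t_h\le t_{ij}<2t_h$. Then $\alpha_h\le c_{ij}\alpha_j$ and $\beta_h\le2c_{ij}\beta_i\le4c_{ij}\beta_{i+1}$. It follows that
\[
\|(I-T_h)u\|^2\le\alpha_h\langle u|H_A|u\rangle\le\eta^2c_{ij},\qquad
\|T_hv\|^2\le\beta_h\langle v|H_B|v\rangle\le4\eta^2c_{ij},
\]
and so
\begin{equation}
|\langle v,u\rangle|\le\|(I-T_h)u\|+\|T_hv\|\le3\eta\sqrt{c_{ij}}.
\label{eq:overlap}
\end{equation}

\emph{Decomposing the overlap.} By~\eqref{eq:overlap} with $(i,j)=(l-1,l)$, unit vectors in $U_l$ and $V_l$ have overlap at most $1/2$. Thus $\cH=U_l\oplus V_l\oplus(U_l+V_l)^\perp$ is a direct sum for every $l\in\{0,\ldots,N\}$. Let $S_l$ and $S_l'$ be the associated oblique projections onto $U_l$ and $V_l$. Both have norm at most $2/\sqrt3$, because $\|u+v\|^2\ge\frac34\max\{\|u\|^2,\|v\|^2\}$ for $u\in U_l$ and $v\in V_l$. Define
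\[
K_j\coloneqq S_j-S_{j+1},\qquad K_j'\coloneqq S_{j+1}'-S_j',\qquad0\le j\le N-1.
\]
Then $\sum_jK_j=\sum_jK_j'=I$. Both $K_j$ and $K_j'$ vanish on $U_{j+1}+V_j$, and their ranges lie in $U_j$ and $V_{j+1}$, respectively. For $i<j$, the operator $C_{ij}\coloneqq(K_i')^\dagger K_j$ therefore satisfies $C_{ij}=\Pi_iC_{ij}\Pi_j$. By~\eqref{eq:overlap},
\[
\|C_{ij}\|\le\tfrac{16}3\cdot3\eta\sqrt{c_{ij}}=\delta g_{ij}.
\]

Let $u\in U_l$ and $v\in V_l$. The operators $K_j,K_j',\Pi_j$ annihilate $u$ if $j<l$, and they annihilate $v$ if $j\ge l$. Consequently,
\begin{equation}
\langle v|\Pi_j|u\rangle=0,\qquad\langle v|C_{ij}^\dagger|u\rangle=0,\qquad
\sum_{i<j}\langle v|C_{ij}|u\rangle=\sum_{i<l\le j}\langle K_i'v,K_ju\rangle=\langle v,u\rangle.
\label{eq:cancel}
\end{equation}

\emph{The outcomes with $i<j$.} Write $C_{ij}=\delta g_{ij}Z$ with a contraction $Z$. Define $J_{ij}\colon\cH\to\mathbb C^2\otimes(\cH\oplus\cH)$ by
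\[
J_{ij}\phi\coloneqq\sqrt\delta\,w_0\otimes(\Pi_i\phi\oplus0)+\sqrt\delta\,w_1\otimes\big(Z\Pi_j\phi\oplus(I-Z^\dagger Z)^{1/2}\Pi_j\phi\big),
\]
and put $\cN_{ij}(X)\coloneqq\Tr_{\cH\oplus\cH}[J_{ij}XJ_{ij}^\dagger]$. The effect of this outcome is
\[
E_{ij}\coloneqq J_{ij}^\dagger J_{ij}=\delta(\Pi_i+\Pi_j)+C_{ij}+C_{ij}^\dagger,\qquad0\le E_{ij}\le4\delta I.
\]
For $X\ge0$, the inequality $(F+G)X(F+G)^\dagger\le2FXF^\dagger+2GXG^\dagger$ gives
\[
\cN_{ij}(X)\le2\delta\big(\Tr[X\Pi_i]W_0+\Tr[X\Pi_j]W_1\big).
\]
By~\eqref{eq:weights}, the operator inequalities in~\eqref{eq:compress} hold with $\omega_{ij}\coloneqq2\delta\Lambda$.

\emph{The outcomes with $i=j$.} There are fewer than $N^2/2$ pairs $i<j$, so $R\coloneqq I-\sum_{i<j}E_{ij}$ satisfies $0\le R\le I$. By~\eqref{eq:cancel}, $\langle v|R|u\rangle=0$ for all $u\in U_l$ and $v\in V_l$. In other words, $R^{1/2}U_l$ and $R^{1/2}V_l$ are exactly orthogonal for every $l$.

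Let $P_l$ be the orthogonal projection onto $R^{1/2}U_l$. These projections decrease from the support projection of $R$ to zero. Put
\[
M_j\coloneqq(P_j-P_{j+1})R^{1/2},\qquad\cN_{jj}(X)\coloneqq\Tr[M_jXM_j^\dagger]\,W_1.
\]
Then $\sum_jM_j^\dagger M_j=R$, so $\{\cN_{ij}\}_{i\le j}$ is an instrument. The contraction $M_j$ vanishes on $U_{j+1}$ and on $V_j$, and hence $M_j^\dagger M_j\le\Pi_j$. By~\eqref{eq:weights}, we can take $\omega_{jj}\coloneqq\Lambda$. Finally,
\[
\sum_{i\le j}\omega_{ij}\le N\Lambda+N^2\delta\Lambda\le2N\Lambda=2^{18}L^6\theta^{-2}.
\]

\section{Proof of Lemma~\ref{lem:stop}}
\label{app:stop}

Refine each outcome of the protocol into single Kraus operators. Label each node by the operators $K_i^\dagger K_i$, where $K_i$ is the product of the Kraus operators applied so far by party $i$. Compress each label to the span of $w_0,w_1$, and delete the nodes that have a zero entry. This gives a product tree of depth at most $r$ with
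\begin{equation}
\sum_{\text{leaves}}\min\{\Tr[AE],\Tr[BE]\}\le e.
\label{eq:leafsum}
\end{equation}
By~\eqref{eq:bit}, the left-hand side depends only on the coordinates $a_i$ and $b_i$.

\emph{Removing phases.} Proceeding from the root, we replace each $v_i$ by a number $\tilde v_i\in[0,|v_i|]$. At the root, $\tilde v_i=1$. Suppose that the active party at a node has the new coordinate $\tilde v$, and that its old coordinates at the children are $v^{(1)},v^{(2)},\ldots$. Put
\[
\tilde v^{(h)}\coloneqq\tilde v\,\frac{|v^{(h)}|}{\sum_{h'}|v^{(h')}|},
\]
or zero if the denominator vanishes. The other parties keep their new coordinates. The triangle inequality gives $\tilde v^{(h)}\le|v^{(h)}|$, so the new triples describe positive semidefinite operators, and they sum to the new triple of the parent. The bound~\eqref{eq:leafsum} is unchanged.

\emph{Leaves of rank one.} At each leaf, let each party in turn split a triple with $b>0$ as
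\[
(a,b,v)=(cv^2/b,\,b,\,v)+(a-cv^2/b,\,0,\,0),
\]
omitting a zero summand. A triple with $b=0$ already has rank one. This adds at most $k$ to the depth and does not increase the sum in~\eqref{eq:leafsum}. Since $m_E\le\min\{\Tr[AE],\Tr[BE]\}$, the sum of $m_E$ over the leaves is at most $e$.

\emph{Interpolation.} We follow the method of~\cite{KKB}. We show by induction on the depth that any such tree, with an arbitrary root at which all $F_j$ are positive, can be modified to satisfy the first two properties. The modification keeps the root, and it increases neither the depth nor the sum of $m_E$ over the leaves. For depth zero there is nothing to prove.

Let the root $E$ have children $E^{(h)}$. Let $e_h$ be the sum of $m_{E'}$ over the leaves $E'$ below $E^{(h)}$, and put $\bar e\coloneqq\sum_he_h$. The variational formula for $m_E$ shows that it is homogeneous and sub-additive in $E$. Hence $m_{E^{(h)}}\le e_h$ and $m_E\le\bar e$.

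The children differ from $E$ only in the active party's factor, and each $F_j$ is linear in that factor. So there is a least $s_h\ge0$ such that all $F_j$ are nonnegative at $E^{(h)}+s_hE$. Put $\Sigma\coloneqq1+\sum_hs_h$, and replace the children by $(E^{(h)}+s_hE)/\Sigma$. These still sum to $E$ and have $v_i\ge0$.

If some $F_j$ vanishes at a new child, make it a leaf. It contributes at most $(e_h+s_h\bar e)/\Sigma$. Otherwise $s_h=0$, and we apply the induction hypothesis to the old subtree, with the active party's factor divided by $\Sigma$ throughout. That subtree contributes at most $e_h/\Sigma$. The total is at most $\sum_h(e_h+s_h\bar e)/\Sigma=\bar e$, which completes the induction.

\end{document}
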